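\documentclass[12pt,a4paper]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Exponential lifespans under double truncation and censoring: A short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A register of births and deaths misses some lifespans and records others only in part. For exponential lifespans and uniform birthdates, Sieg, Toparkus and Wei{\ss}bach showed that the profile likelihood estimator is asymptotically normal. We give a short proof for the same estimator under the same assumptions. From the fact that a density integrates to one, the expected criterion falls short of its maximum by the squared parameter error times a positive continuous function. This one identity yields identification, consistency with a rate, and nonsingular information. The only random object left to study is the mean of a bounded vector with four coordinates.
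\end{abstract}

\section{Introduction and panel design}

When a panel records only births and deaths, a unit enters the data if one of these events falls into the study period. An older unit that dies before or after this period leaves no trace, so that the sample is double-truncated \citep[see][for this kind of selection]{efron1999}. If just one of the two events is recorded, the lifespan is censored. German enterprise foundations and closures are reported in this way.

Without censoring, \citet{ww2022} analyse exponential lifespans by means of a monotone score. \citet{scholz2024} use martingales for another estimator, in a left-truncated panel in discrete time. For the present design, consistency and asymptotic normality are due to \citet[Theorems 1 and 2]{sieg2025}, whose proof is the only one we know of. They establish identification, a Glivenko--Cantelli property, domination and a Lipschitz bound, in order to apply two general theorems on M-estimators \citep[Theorems 5.7 and 5.23]{vaart1998}, the second of which rests on empirical process theory. Their most laborious step is to compute the second derivative of the expected criterion and to find its sign through a series of rearrangements and inequalities.

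We replace these steps by Lemma \ref{lem} and two short deductions from it. No derivative of the criterion has to be calculated, and we take for granted only the strong law of large numbers, the central limit theorem and Slutsky's lemma. The ingredients are classical. The observations follow a curved exponential family \citep{efron1975}, and exponential structure has long been used in likelihood asymptotics \citep{berk1972}. Lemma \ref{lem} is the usual proof that the Kullback--Leibler divergence is nonnegative, the fact behind \citet{wald1949}, with the remainder kept. That normalization alone forces the information identity is stressed by \citet{pollard1997}. Theorem \ref{con} uses a ``basic inequality'' \citep{geer2000}, and Theorem \ref{norm} linearizes the likelihood equation, following \citet{cramer1946}. The saving comes from keeping the remainder on the whole parameter space, so that the global question of identification and the local question of curvature are settled together.

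\section{Model, assumptions and profile likelihood}

We adopt the model of \citet{sieg2025}. The study lasts $s$ years, and the population is born during the $G$ years that end with the study, where $0<s<G$ are known. Unit $i$ has lifespan $X_i$ and age $T_i$ at the start of the study, a negative age meaning a later birth. The latent pairs $(X_i,T_i)$, $i=1,2,\dots$, are independent and identically distributed, and the first $n$ form the sample. We drop the index for a generic unit. With $\chi$ denoting an indicator, put
\[
L:=\chi_{\{T>0\}},\qquad R:=\chi_{\{X>T+s\}},\qquad
Y:=\begin{cases}X-T,&T>0,\\ \min(X,T+s),&T\le 0,\end{cases}
\]
and $Z:=(Y,L,R)$. The assumptions are as follows.
\begin{enumerate}
\item[(A1)] The parameter ranges over $\Theta=[\eps,1/\eps]$, where $0<\eps<1$.
\item[(A2)] $X$ is exponential with rate $\theta_0\in(\eps,1/\eps)$, and $T$ is uniform on $[-s,G-s]$.
\item[(A3)] $X$ is independent of $T$.
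\item[(A4)] $Z$ is recorded exactly when it lies in $D:=[0,s]\times\{(0,0),(0,1),(1,0)\}$.
\end{enumerate}

Under a generic rate $\theta$, the pair $(X,T)$ has density $\theta e^{-\theta x}/G$ on $(0,\infty)\times[-s,G-s]$. On the three parts of $D$, the variable $Y$ equals $X$, $T+s$ and $X-T$, respectively. Each substitution has unit Jacobian, and integrating out the other variable gives the density of $Z$ at $(y,l,r)\in D$:
\begin{align*}
(l,r)=(0,0):&\qquad \frac1G\int_{y-s}^{0}\theta e^{-\theta y}\diff t=\frac{e^{-\theta y}}{G}\,\theta(s-y),\\
(l,r)=(0,1):&\qquad \frac1G\int_{y}^{\infty}\theta e^{-\theta x}\diff x=\frac{e^{-\theta y}}{G},\\
(l,r)=(1,0):&\qquad \frac1G\int_{0}^{G-s}\theta e^{-\theta(y+t)}\diff t=\frac{e^{-\theta y}}{G}\big(1-e^{-\theta(G-s)}\big).
\end{align*}
Densities and integrals on $D$ refer to Lebesgue measure times counting measure. Every unit with $T\le0$ is recorded. Adding the integral of the third line to $\p(T\le 0)=s/G$ gives the selection probability
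\[
\alpha_\theta:=\p_\theta(Z\in D)=\frac sG+\frac{(1-e^{-\theta s})(1-e^{-\theta(G-s)})}{G\theta}>0.
\]
Hence, given $Z\in D$, the probability density of $Z$ is exactly
\begin{equation}\label{dens}
f_\theta(y,l,r)=\frac{e^{-\theta y}}{G\alpha_\theta}\big(1-e^{-\theta(G-s)}\big)^{l}\{\theta(s-y)\}^{(1-l)(1-r)}.
\end{equation}

The Poisson likelihood that \citet{sieg2025} use for $m$ recorded values $z_j$ is proportional to $e^{-n\alpha_\theta}\prod_{j\le m}n\alpha_\theta f_\theta(z_j)$. Profiling out the unknown $n$ leaves $\prod_{j\le m}f_\theta(z_j)$. After taking logarithms and discarding terms free of $\theta$, a unit contributes
\begin{multline}\label{crit}
m_\theta(y,l,r):=\chi_D(y,l,r)\big\{-\log\alpha_\theta-\theta y\\
+l\log\big(1-e^{-\theta(G-s)}\big)+(1-l)(1-r)\log\theta\big\}.
\end{multline}
Their estimator $\hat\theta_n$ is the smallest maximizer over $\Theta$ of the continuous function $M_n(\theta):=n^{-1}\sum_{i=1}^n m_\theta(Z_i)$. It is measurable, since $\hat\theta_n\le t$ means $\max_{[\eps,t]}M_n=\max_\Theta M_n$ for $t\in\Theta$. The Poisson approximation only motivates \eqref{crit} and plays no part in the proofs.

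\section{Identification and asymptotic normality}

From now on, expectations are taken under $\theta_0$, dots denote derivatives in $\theta$, and $M(\theta):=\E m_\theta(Z)$. Parameter and data separate in \eqref{crit}, that is, $m_\theta(Z)=c(\theta)^\top V$ with
\begin{align*}
c(\theta)&:=\big(-\log\alpha_\theta,\;-\theta,\;\log(1-e^{-\theta(G-s)}),\;\log\theta\big)^\top,\\
V&:=\chi_D(Z)\,\big(1,\;Y,\;L,\;(1-L)(1-R)\big)^\top .
\end{align*}
The curve $c$ is smooth on $(0,\infty)$ and the vector $V$ is bounded. With $\mu:=\E V$ and $U_n:=n^{-1}\sum_{i=1}^nV_i-\mu$ we have
\begin{equation}\label{lin}
M(\theta)=c(\theta)^\top\mu,\qquad M_n(\theta)=M(\theta)+c(\theta)^\top U_n.
\end{equation}
The strong law and the central limit theorem state that
\begin{equation}\label{clt}
U_n\to0\ \text{ almost surely},\qquad \sqrt n\,U_n\overset{d}{\to}W\sim N(0,\operatorname{Cov}V).
\end{equation}
We also need the difference quotient
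\[
b(\theta):=\frac{c(\theta)-c(\theta_0)}{\theta-\theta_0}\quad(\theta\ne\theta_0),\qquad b(\theta_0):=\dot c(\theta_0).
\]
It is continuous on $\Theta$, and its second coordinate is always $-1$.

\begin{lem}\label{lem}
There is a continuous function $J:\Theta\to(0,\infty)$ such that
\begin{equation}\label{key}
M(\theta)=M(\theta_0)-\tfrac12(\theta-\theta_0)^2J(\theta)\qquad\text{for all }\theta\in\Theta,
\end{equation}
and $J(\theta_0)=I:=\E[\dot m_{\theta_0}(Z)^2]$.
\end{lem}

\begin{proof}
Put $\delta:=\theta-\theta_0$ and $S_\theta:=b(\theta)^\top V$, so that $m_\theta(Z)-m_{\theta_0}(Z)=\delta S_\theta$. Outside $D$ this difference vanishes, and on $D$ we have $f_{\theta_0}e^{m_\theta-m_{\theta_0}}=f_\theta$ by \eqref{dens} and \eqref{crit}. Therefore
\[
\E e^{\delta S_\theta}=1-\alpha_{\theta_0}+\alpha_{\theta_0}\int_Df_\theta=1.
\]
Write $e^u=1+u+\tfrac12u^2\varphi(u)$ with $\varphi(0):=1$. The function $\varphi$ is continuous, and it is positive because $e^u>1+u$ for $u\neq0$. Inserting $u=\delta S_\theta$ and taking expectations gives \eqref{key} with
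\[
J(\theta):=\E\big[S_\theta^2\,\varphi(\delta S_\theta)\big].
\]
The integrand is continuous in $\theta$ and uniformly bounded, so $J$ is continuous. At $\theta_0$ the integrand equals $\dot m_{\theta_0}(Z)^2$. Finally, the event $(L,R)=(0,1)$ has positive probability, and on it $S_\theta=b_1(\theta)-(T+s)$, where $b_1$ is the first coordinate of $b$. As $T$ has no atoms, $J(\theta)>0$ for every $\theta\in\Theta$.
\end{proof}

In particular, $\theta_0$ is identified as the only maximizer of $M$. Used on all of $\Theta$, the identity bounds the estimation error in every sample.

\begin{thm}\label{con}
If \textnormal{(A1)--(A4)} hold, there is a constant $C<\infty$ such that $|\hat\theta_n-\theta_0|\le C\|U_n\|$ for all $n$. Consequently $\hat\theta_n\to\theta_0$ almost surely.
\end{thm}

\begin{proof}
Let $\delta_n:=\hat\theta_n-\theta_0$. By \eqref{lin} and \eqref{key},
\[
0\le M_n(\hat\theta_n)-M_n(\theta_0)=\delta_n\,b(\hat\theta_n)^\top U_n-\tfrac12\delta_n^2J(\hat\theta_n).
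\]
The Cauchy--Schwarz inequality gives the bound with $C:=2\max_\Theta(\|b\|/J)$, which is finite because $\Theta$ is compact. Now apply \eqref{clt}.
\end{proof}

Used near $\theta_0$, the same identity gives the main result, Theorem 2 of \citet{sieg2025}, together with a shorter form of its variance.

\begin{thm}\label{norm}
If \textnormal{(A1)--(A4)} hold, then $\sqrt n(\hat\theta_n-\theta_0)\overset{d}{\to}N(0,\sigma^2)$, where
\[
\sigma^2:=\frac{\E[\dot m_{\theta_0}(Z)^2]}{\{\E\,\ddot m_{\theta_0}(Z)\}^2}=\frac1I\in(0,\infty).
\]
\end{thm}

\begin{proof}
Since $m_\theta(Z)=c(\theta)^\top V$, differentiation acts on $c$ alone and commutes with $\E$. Comparing \eqref{key} with the Taylor expansion of the smooth function $M$ at $\theta_0$ thus shows
\begin{equation}\label{info}
\E\,\dot m_{\theta_0}(Z)=\dot M(\theta_0)=0,\qquad \E\,\ddot m_{\theta_0}(Z)=\ddot M(\theta_0)=-I<0.
\end{equation}
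Hence $\sigma^2=1/I$. By Theorem \ref{con} and \eqref{info}, $\dot M(\hat\theta_n)=-(\hat\theta_n-\theta_0)I_n$ with $I_n\to I$ almost surely (take $I_n:=I$ if $\hat\theta_n=\theta_0$). Moreover, almost surely $\hat\theta_n$ is interior to $\Theta$ for all large $n$. Then $\dot M_n(\hat\theta_n)=0$, which by \eqref{lin} reads
\[
I_n\,\sqrt n(\hat\theta_n-\theta_0)=\dot c(\hat\theta_n)^\top\sqrt n\,U_n .
\]
By \eqref{clt} and Slutsky's lemma, $\sqrt n(\hat\theta_n-\theta_0)\overset{d}{\to}\dot c(\theta_0)^\top W/I$. This limit is centred normal, and by \eqref{info} its variance is $\operatorname{Var}\{\dot m_{\theta_0}(Z)\}/I^2=1/I$.
\end{proof}

\section{Standard error and data example}

The squared standard error of \citet{sieg2025} is
\[
\frac{\hat\sigma_n^2}{n}:=\frac{\sum_{i=1}^n\dot m_{\hat\theta_n}(Z_i)^2}{\big\{\sum_{i=1}^n\ddot m_{\hat\theta_n}(Z_i)\big\}^2}.
\]
Unrecorded units add zero to both sums, so $n$ need not be known. The strong law, Theorem \ref{con} and \eqref{info} show that, almost surely, the denominator is eventually nonzero and
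\[
\hat\sigma_n^2=\frac{\dot c(\hat\theta_n)^\top\big(n^{-1}\sum_{i=1}^nV_iV_i^\top\big)\,\dot c(\hat\theta_n)}{\big\{\ddot c(\hat\theta_n)^\top(\mu+U_n)\big\}^2}\to\sigma^2 .
\]
The usual normal confidence interval therefore has its nominal level asymptotically.

For the German enterprises of 2018 and 2019 ($s=2$), the averages reported by \citet{sieg2025} amount to
\[
\frac1m\sum_{i=1}^nV_i=(1,\;0.9952764,\;0.5456311,\;0.0490221)^\top,
\]
and $\hat\theta_n$ maximizes the scalar product of this vector with $c(\theta)$. With $G=10$, for instance, they obtain $\hat\theta_n=0.1849$ and a standard error of $2.48\cdot10^{-4}$. These figures place every event at mid-year, whereas the theorems, theirs as well as those above, concern exactly recorded dates.

\end{document}
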